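\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\hp}{\widehat p}
\newcommand{\hq}{\widehat q}
\newcommand{\pw}{p_\wedge}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathrm E}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\sd}{sd}
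\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\title{Distributionally Robust Average-Reward Reinforcement Learning:\\ Minimax Rates without the Minimum Transition Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distributionally robust average-reward reinforcement learning from a generative model, with Kullback--Leibler, $f_k$-divergence, total variation or Wasserstein uncertainty sets that are SA- or S-rectangular. For these eight models, Lu, Chen and Si (2026) showed that $\widetilde O(|\cS||\cA|\pw^{-2}H^2\varepsilon^{-2})$ samples suffice to learn an $\varepsilon$-optimal policy, where $H$ is the robust optimal bias span and $\pw$ is the least positive nominal transition probability. Under assumptions implied by theirs, we prove that
$\widetilde O\bigl(|\cS||\cA|(\min\{H,H_0\}+\sigma H^2)\varepsilon^{-2}\bigr)$
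samples suffice, both for policy learning and for gain estimation. Here $H_0$ is the nominal optimal bias span and $\sigma\le1$ is a normalized radius. The bound contains no $\pw$, has no burn-in, and requires no knowledge of either span. For divergence balls whose radius is at most a constant fraction of $\pw$, the same algorithm needs only $\widetilde O(|\cS||\cA|H\varepsilon^{-2})$ samples. A lower bound shows that, for $\sigma$ below a constant, the dependence on $H$, $\sigma$ and $\varepsilon$ is optimal up to logarithmic factors in all eight models. An optimal rate was previously known only for SA-rectangular total variation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Policies in reinforcement learning (RL) are often trained on a simulator and then used on a system with somewhat different dynamics. Distributionally robust RL guards against the difference by maximizing the worst-case reward over a ball of transition kernels around the nominal one \citep{iyengar,nilim}. The ball may constrain each state-action pair separately (SA-rectangularity), or it may give all actions at a state one shared budget (S-rectangularity; \citealp{wiesemann}). For systems that run indefinitely, the relevant objective is the long-run average reward.

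\citet{lu} gave a finite-sample guarantee for this objective that needs no ergodicity and covers both structures and four families of balls: Kullback--Leibler (KL), $f_k$-divergence, total variation (TV) and Wasserstein. Let $H$ be the robust optimal bias span and $\pw$ the least positive nominal transition probability. Their main theorem estimates the optimal gain from $\widetilde O(|\cS||\cA|\pw^{-1}H^2\varepsilon^{-2})$ samples and learns an $\varepsilon$-optimal policy from $\widetilde O(|\cS||\cA|\pw^{-2}H^2\varepsilon^{-2})$ samples.

Without robustness, the optimal sample complexity is linear in the span and does not involve $\pw$ \citep{zurek24}. The gap can be very large: one rare transition makes $\pw$ arbitrarily small, and $H$ can be exponential in $|\cS|$ \citep[Theorem~3]{lu}. \citet{yang} found the optimal rate for SA-rectangular TV balls in unichain models. To our knowledge, it was open for the other seven models.

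This paper makes three contributions.
\begin{itemize}
\item \textbf{A guarantee free of $\pw$ for all eight models.} Algorithm~\ref{alg:main} returns an $\varepsilon$-optimal policy and an $\varepsilon$-accurate gain estimate from
\[
\widetilde O\bigl(|\cS||\cA|\,(\min\{H,H_0\}+\sigma H^2)\,\varepsilon^{-2}\bigr)
\]
samples (Theorem~\ref{thm:main}). Here $H_0$ is the nominal optimal bias span, and $\sigma$ is the largest budget the adversary can spend on one action, capped at $1$. The result holds whenever the main theorem of \citet{lu} applies. Theorem~\ref{thm:general} extends it to arbitrary radii.
\item \textbf{Linear span dependence for small divergence balls.} If the budget for one action is at most $\pw/(4k)$, with $k=1$ for KL, the same algorithm needs only $\widetilde O(|\cS||\cA|H\varepsilon^{-2})$ samples, however large $\sigma H$ is (Theorem~\ref{thm:main}).
\item \textbf{Matching lower bounds.} In each of the eight models, with $\sigma$ below a constant, $\widetilde\Omega((H+\sigma H^2)\varepsilon^{-2})$ samples per state-action pair are necessary (Theorem~\ref{thm:lower}). In particular, S-rectangular TV balls can require $|\cA|$ times as many samples per pair as SA-rectangular balls of the same radius, up to logarithmic factors.
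\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:results} states the algorithm and the theorems, and Section~\ref{sec:hard} describes the instances behind the lower bound. All proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

\textbf{Average-reward RL.}
\citet{zurek24} proved the optimal span-based rate for weakly communicating MDPs, and \citet{zurek26} determined its logarithmic factor. \citet{zurek25} attained the rate without knowing the span. We borrow their method of solving span-constrained problems over a grid and selecting by a lower confidence bound. The truncation that enforces the constraint goes back to \citet{fruit}. We also use the absorbing-state decoupling of \citet{agarwal} and a form of the total-variance argument of \citet{azar}.

\textbf{Distributionally robust average-reward RL.}
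\citet{wangsi} and \citet{lu} give conditions under which the robust Bellman equation is solvable. \citet{chen} bound the sample complexity of SA-rectangular divergence balls under uniform ergodicity. Further bounds, which assume irreducibility, are listed in \citet[Table~1]{lu}. Besides \citet{lu}, the closest work is \citet{yang}. The expression $\min\{H,H_0\}+\sigma H^2$ is theirs, and so is the idea of comparing the robust problem with a nominal Bellman solution. For SA-rectangular TV balls we recover their rates and remove only the unichain assumption. Our rates are new in the other seven models. Table~\ref{tab:rates} gives the comparison.

\textbf{Discounted problems and risk measures.}
For discounted SA-rectangular problems with radius $\delta<1$, the upper bounds of \citet{shi} for $\chi^2$ balls and of \citet{wangkl} for KL balls contain a term $\sqrt\delta(1-\gamma)^{-4}$, while their lower bounds contain $\delta(1-\gamma)^{-4}$. A rate linear in the radius therefore needs a different perturbation bound. Like \citet{wangkl}, we compare the sampling variance with a variance under the adversary's kernel. \citet{li} treat discounted S-rectangular divergence balls, with a factor $\pw^{-1}$. Our perturbation bound uses the distortion representation of law-invariant risk measures \citep{kusuoka}. Our algorithm uses the exponential-utility Bellman operator of \citet{howard} as a variance penalty.

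\begin{table}[htbp]
\centering\small
\caption{Sample complexity of learning an $\varepsilon$-optimal policy, divided by $|\cS||\cA|\varepsilon^{-2}$, with logarithmic factors omitted. Here $t_{\mathrm{mix}}$ is a uniform mixing time, and $b$ and $\sigma$ are defined in \eqref{eq:b}.}
\label{tab:rates}
\begin{tabular}{lllll}
\toprule
Structure & Balls & Complexity & Assumption & Origin\\
\midrule
SA & KL, $f_k$ & $t_{\mathrm{mix}}^2\pw^{-1}$ & Uniformly ergodic & \citet{chen}\\
SA & TV & $\min\{H,H_0\}+\sigma H^2$ & Unichain & \citet{yang}\\
SA, S & All four & $H^2\pw^{-2}$ & See Section~\ref{sec:assumptions} & \citet{lu}\\
\midrule
SA, S & All four & $\min\{H,H_0\}+\sigma H^2$ & Assumptions~\ref{as:bellman}, \ref{as:radius} & Theorem~\ref{thm:main}\\
SA, S & KL, $f_k$ & $H$ & Also $b\le\pw/(4k)$ & Theorem~\ref{thm:main}\\
SA, S & All four & at least $H+\sigma H^2$ & $b$ below a constant & Theorem~\ref{thm:lower}\\
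\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Markov Decision Processes}

An MDP consists of finite sets $\cS$ and $\cA$, a known reward $r:\cS\times\cA\times\cS\to[0,1]$, and an unknown nominal kernel $P=(p_{s,a})$ with rows in the simplex $\Delta(\cS)$. The least positive entry of $P$ is $\pw$. We write $\Pi_{\mathrm{SR}}$ for the stationary randomized policies and $\Pi_{\mathrm{HD}}$ for the history-dependent ones. For a distribution $p$ and a function $w$ on a finite set, put
\[
p[w]=\sum_xp(x)w(x),\qquad \|w\|_p=p[w^2]^{1/2},\qquad \sd_p(w)=\min_{\theta\in\mathbb R}\|w-\theta\|_p,
\]
and $\Span(w)=\max w-\min w$.

\subsection{Uncertainty Sets and Rectangularity}

Fix a radius $\delta>0$. We describe each family of balls by a discrepancy $D$ and a normalized radius $\bar\delta$.

\textbf{Divergences.} Let $f_k(t)=(t^k-kt+k-1)/(k(k-1))$ for $k>1$, and let $f_1(t)=t\log t-t+1$. Set $D(q,p)=\sum_{x:p(x)>0}p(x)f_k(q(x)/p(x))$ if $q\ll p$, and $D(q,p)=\infty$ otherwise. The case $k=1$ is KL. Here $\bar\delta=\delta$.

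\textbf{Distances.} Let $\rho$ be a metric on $\cS$ with least positive value $\rho_\wedge$, and let $\ell\ge1$. Let $D(q,p)=(W_\ell(q,p)/\rho_\wedge)^\ell$, which is the optimal transport cost between $q$ and $p$ for the ground cost $\bar\rho=(\rho/\rho_\wedge)^\ell$. Here $\bar\delta=(\delta/\rho_\wedge)^\ell$. TV is the case of the discrete metric with $\ell=1$, and then $\bar\delta=\delta$.

\begin{definition}[Rectangular uncertainty sets]\label{def:rect}
The uncertainty set is $\cP=\prod_s\cP_s$, where
\[
\cP_s=\bigl\{(q_a)_{a\in\cA}\in\Delta(\cS)^{\cA}:\ (D(q_a,p_{s,a}))_{a\in\cA}\in B_s\bigr\}.
\]
It is SA-rectangular if $B_s=[0,\bar\delta]^{\cA}$, and S-rectangular if $B_s=\{t\ge0:\sum_at_a\le|\cA|\bar\delta\}$.
\end{definition}

These are the sets studied by \citet{lu}. The largest budget for a single action, and its truncation, are
\begin{equation}\label{eq:b}
b=\begin{cases}\bar\delta,&\text{SA-rectangular},\\|\cA|\bar\delta,&\text{S-rectangular},\end{cases}
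\qquad\qquad \sigma=\min\{1,b\}.
\end{equation}
Our upper bounds use only that each $B_s$ is a known, nonempty, compact and convex subset of $[0,b]^{\cA}$ such that $0\le t'\le t\in B_s$ implies $t'\in B_s$. They therefore also cover radii that vary with $(s,a)$.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $k$, and they are absolute for KL, TV and Wasserstein balls.

\subsection{Gain and Bias Span}

The adversary chooses kernels $\mathbf Q=(Q_t)_{t\ge0}$ in $\cP$, where $Q_t$ may depend on the history up to $S_t$. The robust gain of $\pi\in\Pi_{\mathrm{HD}}$ and the robust optimal gain are
\[
g_\delta^\pi(s)=\inf_{\mathbf Q}\limsup_{T\to\infty}\frac1T\E^\pi_{\mathbf Q}\Bigl[\sum_{t<T}r(S_t,A_t,S_{t+1})\Bigm|S_0=s\Bigr],
\qquad g_\delta^*(s)=\sup_{\pi\in\Pi_{\mathrm{HD}}}g^\pi_\delta(s).
\]
For $\pi\in\Pi_{\mathrm{SR}}$, let
\[
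\cT^\pi(v)(s)=\min_{q\in\cP_s}\sum_a\pi(a|s)\,q_a[r(s,a,\cdot)+v],\qquad \cT^*(v)(s)=\max_{\pi\in\Pi_{\mathrm{SR}}}\cT^\pi(v)(s).
\]
The constant-gain robust Bellman equation is
\begin{equation}\label{eq:bellman}
\cT^*(u_\delta^*)=u_\delta^*+g\one .
\end{equation}
If it has a solution, then $g_\delta^*(s)=g$ for all $s$ (Lemma~\ref{lem:verify}), and we write $g_\delta^*$ for this number. Fix any solution and set $H=\max\{1,\Span(u_\delta^*)\}$. Likewise set $H_0=\max\{1,\Span(u_0)\}$, where $(u_0,g_0)$ is any solution of the nominal equation, in which $\cP=\{P\}$. If the nominal equation has no solution, set $H_0=\infty$.

\begin{definition}[Subsolution]
A subsolution is a triple $(\pi,u,g)$ with $\pi\in\Pi_{\mathrm{SR}}$, $g\ge0$ and $\cT^\pi(u)\ge u+g\one$.
\end{definition}

\section{Structural Conditions and Learning Guarantees}\label{sec:results}

The analysis rests on two observations. First, a worst-case expectation depends on the center of the ball only through a few one-parameter families of averages. The square roots of these averages can be estimated at a rate that does not involve $\pw$ (Appendix~\ref{app:perturb}). Second, adding a small quadratic term to a bias function creates slack in the Bellman inequality. The slack is proportional to the one-step variance and is present under every feasible kernel (Lemma~\ref{lem:quadratic}), so it can absorb the sampling error.

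\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}\label{as:bellman}
Equation \eqref{eq:bellman} has a solution.
\end{assumption}

\begin{assumption}\label{as:radius}
If $D$ is a divergence, then $b\le2\pw$.
\end{assumption}

Both follow from the hypotheses of \citet[Theorem~1]{lu}. For distances, those authors assume only $\delta>0$. For divergences, they assume that the nominal MDP is weakly communicating and that
\begin{equation}\label{eq:lu}
b<\log\frac1{1-\pw}\quad(\text{KL}),\qquad\qquad b<\frac{\pw}k\quad(f_k,\ k>1).
\end{equation}
Their Propositions~1 and~2 state that \eqref{eq:bellman} is then solvable. Condition \eqref{eq:lu} gives $b\le2\pw$ when $\pw\le1/2$. The only other possibility is $\pw=1$. In that case all true and empirical divergence balls are single points, and replacing $b$ by $\min\{b,2\}$ changes neither the problem nor the algorithm below.

\subsection{Robust Average-Reward Learning}

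\textbf{Generative model.} The learner receives $n$ samples from each row $p_{s,a}$, all independent. Let $\hp_{s,a}$ be the empirical distributions and $\hp_\wedge$ their least positive entry. Let $\widehat\cP_s$ be the set of Definition~\ref{def:rect} centered at $(\hp_{s,a})_a$. For a failure probability $\beta\in(0,1)$, put
\begin{equation}\label{eq:eta}
\eta=\sqrt{\frac4n\log\frac{4|\cS||\cA|n}\beta}.
\end{equation}
Define $\clip_M(y)(s)=\min\{y(s),M+\min_xy(x)\}$ and, for $\lambda>0$,
\begin{equation}\label{eq:entropic}
\hE_\lambda(v)(s)=\max_{\phi\in\Delta(\cA)}\ \min_{q\in\widehat\cP_s}\ -\frac1\lambda\log\sum_a\phi(a)\,q_a\bigl[e^{-\lambda(r(s,a,\cdot)+v)}\bigr].
\end{equation}
Evaluating \eqref{eq:entropic} takes one ordinary robust Bellman update, with payoff $-e^{-\lambda(r+v)}$. Under SA-rectangularity the maximizer can be taken deterministic. Both $\hE_\lambda$ and $\clip_M$ are monotone and commute with adding constants, so both are nonexpansive in $\|\cdot\|_\infty$. Hence the equation in Step~2 of Algorithm~\ref{alg:main} is the fixed-point equation of a $\gamma$-contraction.

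\begin{algorithm}[htbp]
\caption{Span-constrained entropic robust learning}\label{alg:main}
\textbf{Input:} the samples, $\beta$, the discrepancy $D$, the budgets $B_s$, and optionally $\kappa\ge0$.
\begin{enumerate}
\item If $\kappa$ is not given, use the default: $\kappa=0$ if $D$ is a divergence and $b\le\hp_\wedge/(3k)$, and $\kappa=\sigma$ otherwise. Set $\omega=\sqrt\kappa+\eta$ and $\gamma=1-1/n$.
\item For each $M\in\{1,2,4,\dots\}$ with $M\le n$, set $\lambda_M=\eta/(2\omega M)$ and solve
\[
y_M=\hE_{\lambda_M}(v_M),\qquad v_M=\gamma\clip_M(y_M).
\]
Let $\pi_M(\cdot|s)$ attain the maximum in $\hE_{\lambda_M}(v_M)(s)$, and set
\[
L_M=\tfrac1n\min_sy_M(s)-C_0\,\eta\omega M.
\]
\item Let $\widehat M$ maximize $L_M$. \textbf{Return} $\widehat\pi=\pi_{\widehat M}$ and $\widehat g=\max\{0,L_{\widehat M}\}$.
\end{enumerate}
\end{algorithm}

The constant is $C_0=6K^4$, with $K$ from Proposition~\ref{prop:perturb}. It depends only on $k$, and we have not tried to optimize it.

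\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:bellman} and~\ref{as:radius} hold, and put $V=\min\{H,H_0\}+\sigma H^2$. For every $n\ge1$ and $\beta\in(0,1)$, Algorithm~\ref{alg:main} with the default $\kappa$ satisfies, with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
g_\delta^*-C\sqrt{\frac Vn\log\frac{4|\cS||\cA|n}\beta}\ \le\ \widehat g\ \le\ g_\delta^{\widehat\pi}(s)\ \le\ g_\delta^*\qquad\text{for all }s\in\cS.
\end{equation}
If $D$ is a divergence and $b\le\pw/(4k)$, the same holds with $\min\{V,H\}$ in place of $V$.
\end{theorem}

Thus $\widetilde O(|\cS||\cA|V\varepsilon^{-2})$ samples suffice for both tasks. Since $V\le2H^2$, this improves the gain and policy bounds of \citet{lu} by factors of at least $\pw^{-1}$ and $\pw^{-2}$, up to logarithms. For divergences $\sigma\le2\pw$, so the policy bound improves by a factor of order at least $\pw^{-2}\min\{H,\pw^{-1}\}$. The condition $b\le\pw/(4k)$ covers every divergence radius for which \citet[Theorem~2]{lu} bound the span explicitly, and there the improvement is $\pw^{-2}H$.

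The next theorem drops Assumption~\ref{as:radius}, and its first part drops Assumption~\ref{as:bellman} too. Define
\begin{equation}\label{eq:kappa}
\kappa_\delta=\begin{cases}
\sigma,&\text{TV and Wasserstein},\\
b,&f_k\text{ with }k\ge2,\\
b\max\{1,b/(2\pw)\}^{2/k-1},&\text{KL, and }f_k\text{ with }k<2.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:general}
Let $\delta>0$ and $n\ge1$ be arbitrary, and run Algorithm~\ref{alg:main} with a fixed $\kappa\ge\kappa_\delta$.
\begin{enumerate}
\item[(a)] Fix a subsolution $(\pi,u,g)$ and let $h=\max\{1,\Span(u)\}$. With probability at least $1-\beta$,
\[
\min_sg_\delta^{\widehat\pi}(s)\ge\widehat g\ge g-C\eta\sqrt{h+\kappa h^2}.
\]
\item[(b)] Under Assumption~\ref{as:bellman}, with probability at least $1-\beta$, \eqref{eq:main} holds with $V=\min\{H,H_0\}+\kappa H^2$.
\end{enumerate}
\end{theorem}

For $k\ge2$, which includes $\chi^2$, neither the algorithm nor the bound involves $\pw$ at any radius. For $k<2$ and $b\gg\pw$, choosing $\kappa$ requires a lower bound on $\pw$, and we make no claim of optimality in that range.

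\begin{remark}
For distances, a nominal greedy policy $\pi_0$ gives $\cT^{\pi_0}(u_0)\ge u_0+(g_0-2\sigma H_0)\one$, because feasible rows are within TV distance $\sigma$ of the nominal ones. By Theorems~\ref{thm:main} and~\ref{thm:general}(a), $n=\widetilde O(\min\{H,H_0\}\varepsilon^{-2})$ therefore suffices when $4\sigma H_0\le\varepsilon\le1$. This extends the high-tolerance rate of \citet{yang} to Wasserstein balls and to S-rectangularity.
\end{remark}

\subsection{Minimax Lower Bound}

\begin{theorem}\label{thm:lower}
Fix one of the eight models and $|\cA|\ge2$. There is $c_0>0$, depending only on $k$, with the following property. Let $0<b\le c_0$, let $h\ge1/c_0$ be an integer, and let $0<\varepsilon\le1/40$ and $0<\beta<1/4$. Let $|\cS|\ge h+1$ for divergences and $|\cS|\ge3$ for distances. For TV, assume also that $h<1/\delta$.

Then there are two weakly communicating MDPs that differ in one nominal row and satisfy Assumptions~\ref{as:bellman} and~\ref{as:radius} with $H\le h$. In the Wasserstein case they share a metric with $\rho_\wedge=1$. Suppose an algorithm uses $n$ samples per state-action pair and, on each of the two MDPs, returns an $\varepsilon$-optimal policy in $\Pi_{\mathrm{SR}}$ with probability at least $1-\beta$. Then
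\[
n\ge c\,\frac{h+bh^2}{\Lambda^2\varepsilon^2}\log\frac1{4\beta},\qquad
\Lambda=\begin{cases}\log(e+bh),&\text{KL},\\1,&\text{otherwise}.\end{cases}
\]
The same bound holds for estimating $g_\delta^*$ to within $\varepsilon$.
\end{theorem}

The restriction for TV reflects the fact that, for $\delta\le1$, some Bellman solution has span at most $1/\delta$ \citep[Theorem~2]{lu}. By that fact and Theorem~\ref{thm:main}, SA-rectangular TV balls never need more than $\widetilde O(\delta^{-1}\varepsilon^{-2})$ samples per pair. Taking $h$ of order $1/\delta$ in Theorem~\ref{thm:lower} shows that S-rectangular TV balls can need $\Omega(|\cA|\delta^{-1}\varepsilon^{-2})$ when $|\cA|\delta$ is small.

For divergences, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the dependence on $H$ changes from linear to quadratic as $b/\pw$ moves between two constants.

\begin{remark}
The KL instances satisfy the stricter condition \eqref{eq:lu}, and the $f_k$ instances do so when $b^2h\le c_0$. When $bh\le1/(8k)$, the divergence instances satisfy $b\le\pw/(4k)$, so the linear rate in Theorem~\ref{thm:main} is also optimal. Theorem~\ref{thm:lower} concerns the parameters $H$, $b$ and $\varepsilon$ when all pairs are sampled equally. It does not address adaptive sampling or the dependence on $H_0$.
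\end{remark}

\section{Hard Instances}\label{sec:hard}

In the instances behind Theorem~\ref{thm:lower}, the controller chooses between a safe reward and a chance of entering a rewarding excursion of mean length $h$.

\begin{definition}\label{def:hard}
Let $x\in(0,1/2]$. At state $0$, action $a_1$ earns $0$. It starts an excursion with probability $x$ and otherwise stays at $0$. Every other action at state $0$ earns $1/2$ and stays there. At all other states, every action earns $1$ and all actions have the same nominal row.
\begin{itemize}
\item \emph{Divergences.} The states are $0,\dots,h$. An excursion starts at state $h$, and each state $i\ge1$ moves to $i-1$.
\item \emph{Distances.} The states are $0,1,2$. Put $\varrho=1$ for TV and $\varrho=1+h\bar\delta$ for Wasserstein. Let $\rho(0,1)=1$, and let all other pairs of distinct states be at distance $\varrho^{1/\ell}$. An excursion starts at state $1$. States $1$ and $2$ move to $0$ with probability $1/h-\bar\delta/\varrho>0$, and to $2$ otherwise.
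\end{itemize}
Any additional states have the same rows and rewards as state $1$, and no nominal transition enters them.
\end{definition}

We choose $x$ so that the adversary can lower the entry probability to about $1/h$, where the two choices at state $0$ are equally good. This makes $x$ of order $b+1/h$. Choosing correctly then requires knowing $x$ to within about $\varepsilon/h$, which takes about $xh^2/\varepsilon^2$ samples. Appendix~\ref{app:lower} gives the proof.

\appendix

\section{Basic Properties}\label{app:basic}

This appendix contains the deterministic facts about the true model. After three elementary lemmas, we construct the subsolutions against which the algorithm is compared.

\begin{lemma}\label{lem:verify}
If $\pi\in\Pi_{\mathrm{SR}}$ and $\cT^\pi(v)\ge v+g\one$, then $g_\delta^\pi(s)\ge g$ for all $s$. If $\cT^*(u)=u+g\one$, then $g_\delta^*(s)=g\in[0,1]$ for all $s$.
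\end{lemma}

\begin{proof}
Under $\pi$ and any adversary, the conditional mean of $r(S_t,A_t,S_{t+1})+v(S_{t+1})-v(S_t)$ is at least $g$. Summing over $t<T$ and dividing by $T$ gives the first claim. For the second, a maximizing policy gives $g_\delta^*\ge g$. Each $\cP_s$ is compact and convex, so the minimax theorem yields $q\in\cP_s$ with $q_a[r(s,a,\cdot)+u]\le u(s)+g$ for every $a$. Against the kernel formed by these rows, the same summation bounds the gain of every policy by $g$.
\end{proof}

For distributions on a finite set, let $\dH(q,p)^2=\sum_x(\sqrt{q(x)}-\sqrt{p(x)})^2$.

\begin{lemma}\label{lem:compare}
Write $\dH=\dH(q,p)$. For every function $w$ and every $\theta\in\mathbb R$, the following hold.
\begin{enumerate}
\item[(a)] $|q[w]-p[w]|\le\dH(\|w\|_p+\|w\|_q)\le2\dH\|w\|_p+\dH^2\|w\|_\infty$.
\item[(b)] $\bigl|\|w-\theta\|_q-\|w-\theta\|_p\bigr|\le|\sd_q(w)-\sd_p(w)|+|q[w]-p[w]|\le2\dH\Span(w)$.
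\item[(c)] $kf_k(t)\ge(\sqrt t-1)^2$ for $t\ge0$. If $D(q,p)\le b$, then $\dH^2\le C\sigma$, and for distances also $\frac12\|q-p\|_1\le\sigma$.
\item[(d)] If $D$ is a divergence and $D(q,p)\le\frac2{3k}\min_{x:p(x)>0}p(x)$, then $cp\le q\le Cp$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Euclidean triangle inequality for the vectors $\sqrt q\,w$ and $\sqrt p\,w$ gives
\begin{equation}\label{eq:tri}
\bigl|\|w\|_q-\|w\|_p\bigr|\le\dH\|w\|_\infty.
\end{equation}

(a) Write $q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$, apply Cauchy--Schwarz, and then use \eqref{eq:tri}.

(b) The first inequality holds because $\|w-\theta\|_q$ is the Euclidean norm of $(\sd_q(w),q[w]-\theta)$. Applying \eqref{eq:tri} to $w-\theta'$ and minimizing over $\theta'\in[\min w,\max w]$ gives $|\sd_q(w)-\sd_p(w)|\le\dH\Span(w)$. Applying (a) to $w-(\max w+\min w)/2$ gives the same bound on $|q[w]-p[w]|$.

(c) For $k>1$ we have $(t^k-t)/(k-1)\ge t\log t$, so $kf_k\ge f_1$. Also $t\log t\ge2t(1-t^{-1/2})$, so $f_1(t)\ge(\sqrt t-1)^2$. Hence $\dH^2\le kD(q,p)$ for divergences. For distances, $\bar\rho\ge1$ off the diagonal, so $\dH^2\le\|q-p\|_1\le2D(q,p)$. Finally, $\dH^2\le\|q-p\|_1\le2$ always holds.

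(d) Each ratio $t=q(x)/p(x)$ satisfies $f_k(t)\le2/(3k)$. Since $f_k$ is continuous, $f_k(0)=1/k$ and $f_k(t)\to\infty$ as $t\to\infty$, such $t$ lie in a compact subset of $(0,\infty)$ that depends only on $k$.
\end{proof}

\begin{lemma}\label{lem:entropic}
If a random variable $Z$ takes values in an interval of length at most $1/\lambda$, then
\[
\E Z-\lambda\Var(Z)\le-\tfrac1\lambda\log\E e^{-\lambda Z}\le\E Z-\tfrac\lambda4\Var(Z).
\]
\end{lemma}

\begin{proof}
Let $Y=-\lambda(Z-\E Z)$. Since $|Y|\le1$, we have $1+Y+Y^2/3\le e^Y\le1+Y+Y^2$. Take expectations, and use $\log(1+x)\le x$ together with $\log(1+x)\ge3x/4$ on $[0,1/3]$.
\end{proof}

For a given policy $\pi$, let $\E_{s,q}$ denote expectation over $A\sim\pi(\cdot|s)$ and $X\sim q_A$. We write $\E_s$ when $q=(p_{s,a})_a$, which belongs to $\cP_s$. Inside these expectations, $r$ means $r(s,A,X)$ and $\nabla v$ means $v(X)-v(s)$. Thus $\cT^\pi(u)\ge u+g\one$ says that $\E_{s,q}[r+\nabla u]\ge g$ for all $s$ and all $q\in\cP_s$.

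The squared Hellinger distance between the two laws of $(A,X)$ is $\sum_a\pi(a|s)\dH(q_a,p_{s,a})^2$. So parts (a) and (c) of Lemma~\ref{lem:compare} give, for $q\in\cP_s$ and any function $Y$ of $(A,X)$,
\begin{equation}\label{eq:change}
\E_{s,q}[Y]\ge\E_s[Y]-C\sqrt{\sigma\,\E_s[Y^2]}-C\sigma\|Y\|_\infty.
\end{equation}
We also use the identity
\begin{equation}\label{eq:square}
\nabla(v^2)=(\nabla v)^2+2v(s)\nabla v=(v(X)+v(s))\nabla v.
\end{equation}

\begin{lemma}\label{lem:nominal}
If $H_0<\infty$, there is a subsolution $(\pi_0,w_0,g_1)$ with $\Span(w_0)\le2H_0$ and $g_1\ge g_0-C\sqrt{\sigma H_0}$. Consequently $g_0-C\sqrt{\sigma H_0}\le g_\delta^*(s)\le g_0$ for all $s$.
\end{lemma}

\begin{proof}
Let $\pi_0$ attain the maximum in the nominal equation, and normalize $0\le u_0\le H_0$. The triple $(\pi_0,0,0)$ is always a subsolution, and it suffices if $\sigma H_0\ge1$. Otherwise put $\tau=\sqrt{\sigma/H_0}\le1/H_0$ and $w_0=u_0+\tau u_0^2$, so that $\Span(w_0)\le2H_0$.

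Fix $s$ and let $\Gamma=\E_s[(\nabla u_0)^2]$. Since $\E_s[r+\nabla u_0]=g_0\ge0$, we have $\E_s[\nabla u_0]\ge-1$. By \eqref{eq:square},
\[
\E_s[r+\nabla w_0]\ge g_0+\tau\Gamma-2\tau H_0,\qquad |r+\nabla w_0|\le1+3|\nabla u_0|\le4H_0.
\]
For $q\in\cP_s$, \eqref{eq:change} and the AM--GM inequality give
\begin{align*}
\E_{s,q}[r+\nabla w_0]&\ge g_0+\tau\Gamma-2\tau H_0-C\sqrt\sigma(1+\sqrt\Gamma)-C\sigma H_0\\
&\ge g_0-2\tau H_0-C\sqrt\sigma-C\sigma/\tau-C\sigma H_0\ \ge\ g_0-C\sqrt{\sigma H_0}.
\end{align*}
Take the last number as $g_1$ if it is nonnegative, and use $(\pi_0,0,0)$ otherwise. The bounds on $g_\delta^*$ follow from Lemma~\ref{lem:verify}, applied to $\cP$ and to $\{P\}$, and from $P\in\cP$.
\end{proof}

\begin{lemma}\label{lem:quadratic}
Let $(\pi,u,g)$ be a subsolution and let $h\ge\max\{1,\Span(u)\}$. Choose $V$ in one of the following ways:
\begin{enumerate}
\item[(i)] $V=h+\sigma h^2$;
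\item[(ii)] $V=h$, provided that $D$ is a divergence and $b\le\pw/(2k)$;
\item[(iii)] $V=H_0+\sigma h^2$, provided that Assumption~\ref{as:bellman} holds, $g=g_\delta^*$ and $H_0\le h$.
\end{enumerate}
There is $C_1\ge1$, depending only on $k$, such that for every $\tau\in(0,1/h]$ some $w$ satisfies $\Span(w)\le C_1h$ and
\[
\cT^\pi(w)(s)\ge w(s)+g-C_1\tau V+\frac\tau{C_1}\E_s[(\nabla w)^2]\qquad\text{for all }s.
\]
\end{lemma}

\begin{proof}
Normalize $0\le u\le h$. In cases (i) and (ii), let $m_2=0$. In case (iii), normalize $0\le u_0\le H_0$ and let $m_2=H_0-u_0$. Put $m_1=u+m_2$ and $\Phi=m_1^2+m_2^2$. Then $0\le m_1,m_2\le2h$ and $0\le\Phi\le8h^2$.

Fix $s$ and let $\Gamma=\E_s[(\nabla m_1)^2+(\nabla m_2)^2]$. From $u=m_1-m_2$ and \eqref{eq:square},
\begin{equation}\label{eq:gamma}
\E_s[(\nabla u)^2]\le2\Gamma,\qquad\E_s[(\nabla\Phi)^2]\le32h^2\Gamma.
\end{equation}
We claim that
\begin{equation}\label{eq:drift}
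\E_{s,q}[\nabla\Phi]\ge c\,\Gamma-CV\qquad\text{for all }q\in\cP_s.
\end{equation}
The subsolution property gives $\E_{s,q}[\nabla u]\ge-1$ for all $q\in\cP_s$. In case (ii), \eqref{eq:square} and Lemma~\ref{lem:compare}(d) then give $\E_{s,q}[\nabla\Phi]\ge\E_{s,q}[(\nabla u)^2]-2h\ge c\Gamma-2h$, which is \eqref{eq:drift}.

In case (i), \eqref{eq:square} gives $\E_s[\nabla\Phi]\ge\Gamma-2h$. In case (iii), we have $\E_s[r+\nabla u_0]\le g_0\le1$ and $\E_s[r+\nabla u]\ge g_\delta^*$. Hence $\E_s[\nabla m_2]\ge-1$, and Lemma~\ref{lem:nominal} gives $\E_s[\nabla m_1]\ge g_\delta^*-g_0\ge-C\sqrt{\sigma H_0}$. Since $m_2\le H_0$, \eqref{eq:square} yields
\[
\E_s[\nabla\Phi]\ge\Gamma-2H_0-Ch\sqrt{\sigma H_0}\ge\Gamma-CV.
\]
In both of these cases $\sigma h^2\le V$, so \eqref{eq:change} and \eqref{eq:gamma} give
\[
\E_{s,q}[\nabla\Phi]\ge\Gamma-CV-Ch\sqrt{\sigma\Gamma}-C\sigma h^2\ge\Gamma/2-CV.
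\]
This proves \eqref{eq:drift}.

Now let $w=u+\tau\Phi$. Then $\Span(w)\le9h$, and \eqref{eq:gamma} gives $\E_s[(\nabla w)^2]\le68\Gamma$. By \eqref{eq:drift}, $\E_{s,q}[r+\nabla w]\ge g+c\tau\Gamma-C\tau V$ for all $q\in\cP_s$. The lemma follows.
\end{proof}

\section{Perturbation Bounds}\label{app:perturb}

For a budget $t\ge0$, define the worst-case expectation and the loss caused by the adversary:
\[
F(p,z,t)=\min\{q[z]:D(q,p)\le t\},\qquad R(p,z,t)=p[z]-F(p,z,t)\ge0.
\]
We bound the effect of changing $p$ simultaneously for all $t\in[0,b]$. This uniformity is what lets one argument handle both rectangularity structures. We treat divergences and distances deterministically first, and then add concentration.

\begin{lemma}\label{lem:distortion}
Let $D$ be a divergence and let $p,p'\in\Delta(\cS)$. Suppose that, for every $y\in\mathbb R$, the numbers $a=p(z\le y)$ and $a'=p'(z\le y)$ satisfy
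\[
|\sqrt a-\sqrt{a'}|\le2\eta,\qquad|\sqrt{1-a}-\sqrt{1-a'}|\le2\eta,\qquad\max\{a,a'\}\in\{0\}\cup[\pw,1].
\]
Then $|R(p,z,t)-R(p',z,t)|\le C\eta\sqrt{\kappa_\delta}\,\Span(z)$ for all $t\in[0,b]$.
\end{lemma}

\begin{proof}
By symmetry it suffices to bound $R(p,z,t)-R(p',z,t)$ from above. Let $q$ attain $F(p,z,t)$.

\emph{Step 1: transferring $q$ to the center $p'$.}
Split $[0,1]$ into intervals of lengths $p(x)$, for $x$ in the support of $p$, in decreasing order of $q(x)/p(x)$. Let $L$ equal $q(x)/p(x)$ on the interval of $x$, and let $G(a)=\int_0^a(L-1)$. Then $G$ is concave and nonnegative, $G(0)=G(1)=0$, and $\int_0^1f_k(L)\le t$. Because $L$ is nonincreasing, every $E\subseteq\cS$ satisfies $q(E)-p(E)\le G(p(E))$. With all integrals in $y$ taken over $[\min z,\max z]$, it follows that
\[
R(p,z,t)=\int\bigl(q(z\le y)-p(z\le y)\bigr)\,dy\le\int G(p(z\le y))\,dy.
\]
Next split $[0,1]$ into intervals $I_x$ of lengths $p'(x)$, in increasing order of $z(x)$, and set $q'(x)=\int_{I_x}L$. This is a distribution with $q'\ll p'$, and Jensen's inequality gives $D(q',p')\le\int_0^1f_k(L)\le t$. By construction, $q'(z\le y)-p'(z\le y)=G(p'(z\le y))$. Therefore
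\begin{equation}\label{eq:distort}
R(p,z,t)-R(p',z,t)\le\int\bigl|G(p(z\le y))-G(p'(z\le y))\bigr|\,dy.
\end{equation}

\emph{Step 2: an envelope for $G$.} We show that
\begin{equation}\label{eq:envelope}
G(a)^2\le C\kappa_\delta\,a\quad(\pw\le a\le1),\qquad G(a)^2\le C\kappa_\delta(1-a)\quad(0\le a<1).
\end{equation}
Let $\xi=G(a)/a$. Jensen's inequality on $[0,a]$ gives $af_k(1+\xi)\le b$. The function $f_k$ is positive away from $1$, has $f_k''(1)=1$, and grows at least like a multiple of $t^k$. So if $\xi\le1$ or $k\ge2$, then $f_k(1+\xi)\ge c\xi^2$, and $a\xi^2\le Cb$. Otherwise $f_k(1+\xi)\ge c\xi^k$, and $a\xi^2\le Cb(b/a)^{2/k-1}$. For $a\ge\pw$, both bounds are at most $C\kappa_\delta$.

For the second inequality, let $\xi=G(a)/(1-a)$, which lies in $[0,1]$ because $L\ge0$. Jensen's inequality on $[a,1]$ and Lemma~\ref{lem:compare}(c) give $b\ge(1-a)f_k(1-\xi)\ge(1-a)\xi^2/(4k)$.

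\emph{Step 3: increments of $G$.} Let $0\le a_1<a_2\le1$ with $a_2\ge\pw$. Concavity, $G(0)=G(1)=0$ and \eqref{eq:envelope} give
\begin{align*}
G(a_2)-G(a_1)&\le G(a_2)\frac{a_2-a_1}{a_2}\le C\sqrt{\kappa_\delta}\,(\sqrt{a_2}-\sqrt{a_1}),\\
G(a_1)-G(a_2)&\le G(a_1)\frac{a_2-a_1}{1-a_1}\le C\sqrt{\kappa_\delta}\,(\sqrt{1-a_1}-\sqrt{1-a_2}).
\end{align*}
By the hypotheses, the integrand in \eqref{eq:distort} is thus at most $C\eta\sqrt{\kappa_\delta}$.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $D$ be a distance, $p\in\Delta(\cS)$ and $\Span(z)\le N$. There are functions $w_0,\dots,w_n:\cS\to[0,N]$, chosen from $p$ and $z$, with the following property. If $p'\in\Delta(\cS)$ satisfies $|\sqrt{p'[w_i]}-\sqrt{p[w_i]}|\le2\eta\sqrt N$ for all $i$, then
\[
|R(p',z,t)-R(p,z,t)|\le(6\eta\sqrt\sigma+9\eta^2)N\qquad\text{for all }t\in[0,b].
\]
\end{lemma}

\begin{proof}
For $\mu\ge0$, let $d_\mu(x)=\max_{x'}\{z(x)-z(x')-\mu\bar\rho(x,x')\}\in[0,N]$. Dualizing the budget constraint in the transport linear program gives, for every center $\nu$,
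\[
R(\nu,z,t)=\inf_{\mu\ge0}\{\mu t+\nu[d_\mu]\}.
\]
The function $d_\mu$ is continuous and nonincreasing in $\mu$, and it vanishes for $\mu\ge N$. Choose $0=\mu_0\le\dots\le\mu_n=N$ with $p[d_{\mu_{i-1}}]-p[d_{\mu_i}]\le N/n\le\eta^2N$, and put $w_i=d_{\mu_i}$.

Every $d_\mu$ lies between two consecutive $w_i$. Hence $|\sqrt{p'[d_\mu]}-\sqrt{p[d_\mu]}|\le3\eta\sqrt N$ for all $\mu$. Adding $\mu t$ under both roots does not increase their difference. Taking infima gives
\[
\bigl|\sqrt{R(p',z,t)}-\sqrt{R(p,z,t)}\bigr|\le3\eta\sqrt N.
\]
The claim follows because $R(p,z,t)\le\sigma N$ by Lemma~\ref{lem:compare}(c).
\end{proof}

Now let $p=p_{s,a}$ and $\hp=\hp_{s,a}$. For a fixed function $w$, Bernstein's inequality shows that, with probability at least $1-2e^{-n\eta^2}$,
\begin{equation}\label{eq:bernstein}
|\hp[w]-p[w]|\le\sqrt2\,\eta\sd_p(w)+\eta^2\Span(w).
\end{equation}
If $0\le w\le W$, then $\sd_p(w)^2\le Wp[w]$, and \eqref{eq:bernstein} implies
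\begin{equation}\label{eq:root}
\bigl|\sqrt{\hp[w]}-\sqrt{p[w]}\bigr|\le2\eta\sqrt W.
\end{equation}
Indeed, $\hp[w]\le(\sqrt{p[w]}+\eta\sqrt W)^2$. The lower deviation is trivial if $\sqrt{p[w]}\le2\eta\sqrt W$, and otherwise it follows on dividing \eqref{eq:bernstein} by $\sqrt{p[w]}$.

Almost surely $\hp\ll p$. If $\pw\ge256\eta^2$ and \eqref{eq:root} holds for the indicator of each state, then $\alpha=2\eta/\sqrt{\pw}\le1/8$ satisfies
\begin{equation}\label{eq:ratio}
\tfrac34p\le(1-\alpha)^2p\le\hp\le(1+\alpha)^2p\le\tfrac43p.
\end{equation}

\begin{definition}\label{def:admissible}
A number $\kappa\ge0$ is admissible if $\kappa_\delta\le512(\kappa+\eta^2)$, or if $D$ is a divergence and $b\le\pw/(2k)$.
\end{definition}

\begin{proposition}\label{prop:perturb}
There is $K\ge1$, depending only on $k$, with the following property. Let $\eta\le1$, let $\kappa$ be admissible, and put $\omega=\sqrt\kappa+\eta$. Fix $(s,a)$, $N\ge1$, and $z_0$ with $\Span(z_0)\le N$. With probability at least $1-14|\cS|ne^{-n\eta^2}$, the inequalities
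\begin{gather}
|F(\hp,z,t)-F(p,z,t)|\le K\eta\bigl(\sd_p(z)+\omega N\bigr),\label{eq:P1}\\
\|z-\theta\|_{\hq}\le K\bigl(\|z-\theta\|_p+\omega N\bigr),\qquad\|z-\theta\|_p\le K\bigl(\|z-\theta\|_{\hq}+\omega N\bigr)\label{eq:P2}
\end{gather}
hold for all $z$ with $\|z-z_0\|_\infty\le1/n$, all $t\in[0,b]$, all $\theta\in\mathbb R$, and all $\hq$ with $D(\hq,\hp)\le b$.
\end{proposition}

\begin{proof}
The quantities $F$, $\sd_p$ and the norms are $1$-Lipschitz in $z$ for $\|\cdot\|_\infty$, and $1/n\le\eta\omega N\le\omega N$. After enlarging $K$, it therefore suffices to treat $z=z_0$.

Apply \eqref{eq:bernstein} to $z$, to $(z-p[z])^2$, and to the indicators of single states and of the sets $\{z\le y\}$ and $\{z>y\}$. For distances, apply it also to the functions of Lemma~\ref{lem:transport}. There are at most $3|\cS|+n+3\le7|\cS|n$ nonconstant functions, which gives the stated probability. We work on this event. By \eqref{eq:bernstein} for $z$, it suffices to prove \eqref{eq:P1} with $R$ in place of $F$.

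\emph{Case 1: $\kappa_\delta\le512(\kappa+\eta^2)$.}
Here $\sqrt\sigma\le\sqrt{\kappa_\delta}\le C\omega$. By \eqref{eq:root} and $\hp\ll p$, Lemma~\ref{lem:distortion} or Lemma~\ref{lem:transport} applies with $p'=\hp$. It gives $|R(\hp,z,t)-R(p,z,t)|\le C\eta\omega N$, which proves \eqref{eq:P1}.

Next, \eqref{eq:bernstein} gives $|\hp[z]-p[z]|\le2\eta N$, and \eqref{eq:root} gives $|\|z-p[z]\|_{\hp}-\sd_p(z)|\le2\eta N$. Hence $|\sd_{\hp}(z)-\sd_p(z)|\le4\eta N$. Apply Lemma~\ref{lem:compare}(b) to the pairs $(\hp,p)$ and $(\hq,\hp)$, and then Lemma~\ref{lem:compare}(c). This gives
\[
\bigl|\|z-\theta\|_{\hq}-\|z-\theta\|_p\bigr|\le6\eta N+C\sqrt\sigma N\le C\omega N,
\]
which proves \eqref{eq:P2}.

\emph{Case 2: otherwise.}
Then $D$ is a divergence and $512\eta^2<\kappa_\delta=b\le\pw/(2k)$. So \eqref{eq:ratio} holds, and Lemma~\ref{lem:compare}(d) applies at both centers $p$ and $\hp$. Every distribution within budget $b$ of either center thus lies between $cp$ and $Cp$. This proves \eqref{eq:P2}. With Lemma~\ref{lem:compare}(a) applied to $z-p[z]$, it also shows that $R(p,z,t)$ and $R(\hp,z,t)$ are at most $C\sqrt b\,\sd_p(z)$.

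By \eqref{eq:ratio}, $\hp=(1-2\alpha)p+2\alpha\nu$ for some distribution $\nu$. Given $q$, put $q'=(1-2\alpha)q+2\alpha\nu$. Joint convexity of $D$ gives $D(q',\hp)\le D(q,p)$, and $\hp[z]-q'[z]=(1-2\alpha)(p[z]-q[z])$. Hence $R(\hp,z,t)\ge(1-2\alpha)R(p,z,t)$. The same holds with $p$ and $\hp$ exchanged, since $(1+\alpha)^{-2}\ge1-2\alpha$. Therefore
\[
|R(\hp,z,t)-R(p,z,t)|\le C\alpha\sqrt b\,\sd_p(z)\le C\eta\sqrt{b/\pw}\,\sd_p(z)\le C\eta\sd_p(z).\qedhere
\]
\end{proof}

\section{The Empirical Problem}\label{app:empirical}

In this appendix $\eta\le1$, and Algorithm~\ref{alg:main} is run with a deterministic admissible $\kappa$. We first define a good event. We then show that each $L_M$ is a valid lower bound on the gain of $\pi_M$, and that some $L_M$ is large.

For a grid value $M$, write $N=2M$ and $\lambda=\lambda_M$. Then
\begin{equation}\label{eq:lambda}
\lambda N\le1,\qquad\eta^2/\lambda=\lambda\omega^2N^2=\eta\omega N.
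\end{equation}
If $\Span(v)\le M$, the values $r(s,a,x)+v(x)$ lie in an interval of length $N$, so Lemma~\ref{lem:entropic} applies to them. Call $(v,M)$ \emph{accurate} if, for every $(s,a)$, \eqref{eq:P1} and \eqref{eq:P2} hold for $z=r(s,a,\cdot)+v$ and $N=2M$, for all $t$, $\theta$ and $\hq$ as in Proposition~\ref{prop:perturb}.

\begin{lemma}\label{lem:event}
Fix a deterministic pair $(w,M')$ with $M'$ in the grid and $\Span(w)\le M'$. With probability at least $1-\beta/4$, this pair and all pairs $(v_M,M)$ are accurate.
\end{lemma}

\begin{proof}
We use the construction of \citet{agarwal}. The $\gamma$-contraction $\Psi(y)=\hE_{\lambda_M}(\gamma\clip_M(y))$ maps $[0,n]^{\cS}$ into itself, so $0\le y_M\le n$. For $s\in\cS$ and $\theta\in[0,n]$, replace coordinate $s$ of $\Psi$ by the constant $\theta$. The resulting map is still a $\gamma$-contraction, and its fixed point $y^{s,\theta}$ does not depend on the samples drawn at $s$.

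Uniqueness of the fixed point gives $y_M=y^{s,y_M(s)}$. Moreover,
\[
\|y^{s,\theta}-y^{s,\theta'}\|_\infty\le\max\{|\theta-\theta'|,\ \gamma\|y^{s,\theta}-y^{s,\theta'}\|_\infty\},
\]
so $y^{s,\theta}$ is $1$-Lipschitz in $\theta$. Hence $v_M$ is within $1/n$ of one of the $n^2+1$ vectors $\gamma\clip_M(y^{s,\theta})$ with $\theta\in\{0,1/n,\dots,n\}$. Each of them has span at most $M$.

For each $(s,a)$, condition on the samples at the other states. Apply Proposition~\ref{prop:perturb} with $z_0-r(s,a,\cdot)$ equal to each of these vectors, for each $M$, and also equal to $w$. This makes at most $3n^3$ applications per pair. By \eqref{eq:eta}, the total failure probability is at most $42|\cS|^2|\cA|n^4e^{-n\eta^2}\le\beta/4$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $(v_M,M)$ is accurate, then $g_\delta^{\pi_M}(s)\ge L_M$ for all $s$.
\end{lemma}

\begin{proof}
Fix $s$ and $q\in\cP_s$. Put $\phi=\pi_M(\cdot|s)$, $z_a=r(s,a,\cdot)+v_M$ and $t_a=D(q_a,p_{s,a})$. Let $\hq_a$ attain $F(\hp_{s,a},z_a,t_a)$. No action uses more budget in $\hq$ than in $q$, so $\hq\in\widehat\cP_s$.

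Apply \eqref{eq:P1}, then \eqref{eq:P2} with $\theta=\hq_a[z_a]$, and then the AM--GM inequality with \eqref{eq:lambda}:
\begin{align*}
\hq_a[z_a]&\le q_a[z_a]+K^2\eta\sd_{\hq_a}(z_a)+2K^2\eta\omega N\\
&\le q_a[z_a]+\tfrac\lambda4\sd_{\hq_a}(z_a)^2+3K^4\eta\omega N.
\end{align*}
Under $A\sim\phi$ and $X\sim\hq_A$, the variance of $z_A(X)$ is at least $\sum_a\phi(a)\sd_{\hq_a}(z_a)^2$. The definition of $\pi_M$ and Lemma~\ref{lem:entropic} therefore give
\[
y_M(s)\le\sum_a\phi(a)\bigl(\hq_a[z_a]-\tfrac\lambda4\sd_{\hq_a}(z_a)^2\bigr)\le\sum_a\phi(a)q_a[z_a]+C_0\eta\omega M.
\]
Minimizing over $q$ yields $\cT^{\pi_M}(v_M)\ge y_M-C_0\eta\omega M\one$. Also,
\[
y_M-v_M\ge(1-\gamma)\clip_M(y_M)\ge\tfrac1n\min_sy_M(s)\one.
\]
Thus $\cT^{\pi_M}(v_M)\ge v_M+L_M\one$, and Lemma~\ref{lem:verify} applies.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $(w,M)$ be accurate, with $M$ in the grid and $\Span(w)\le M$. Suppose that $\pi\in\Pi_{\mathrm{SR}}$ and $g'\in\mathbb R$ satisfy
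\[
\cT^\pi(w)(s)\ge w(s)+g'+6K^2\lambda_M\E_s[(\nabla w)^2]\qquad\text{for all }s.
\]
Then $L_M\ge g'-C(\lambda_M+\eta\omega M)$.
\end{lemma}

\begin{proof}
Fix $s$ and $\hq\in\widehat\cP_s$. Put $\phi=\pi(\cdot|s)$, $z_a=r(s,a,\cdot)+w$ and $e_a=\|z_a-w(s)\|_{p_{s,a}}$. Let $q_a$ attain $F(p_{s,a},z_a,D(\hq_a,\hp_{s,a}))$, so that $q\in\cP_s$. By \eqref{eq:P1} and \eqref{eq:lambda},
\[
\hq_a[z_a]\ge q_a[z_a]-K\eta(e_a+\omega N)\ge q_a[z_a]-K\lambda e_a^2-2K\eta\omega N.
\]
By \eqref{eq:P2} with $\theta=w(s)$, the variance of $z_A(X)$ under $A\sim\phi$ and $X\sim\hq_A$ is at most $2K^2\sum_a\phi(a)(e_a^2+\omega^2N^2)$. Since $\hq$ was arbitrary, Lemma~\ref{lem:entropic} and \eqref{eq:lambda} give
\[
\hE_\lambda(w)(s)\ge\cT^\pi(w)(s)-3K^2\lambda\sum_a\phi(a)e_a^2-4K^2\eta\omega N.
\]
Now $\sum_a\phi(a)e_a^2=\E_s[(r+\nabla w)^2]\le2+2\E_s[(\nabla w)^2]$. Hence $\hE_\lambda(w)\ge w+g''\one$, where $g''=g'-6K^2\lambda-8K^2\eta\omega M$.

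Shift $w$ so that $-M\le w\le0$, and put $y=w+ng''\one$. Then $\clip_M(y)=y$ and $\gamma w\ge w$, so
\[
\hE_\lambda(\gamma\clip_M(y))=\hE_\lambda(\gamma w)+(n-1)g''\one\ge w+ng''\one=y.
\]
Iterating this monotone contraction gives $y_M\ge y$. Therefore $\frac1n\min_sy_M(s)\ge g''-M/n$. Since $1/n\le\eta\omega$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:master}
Let $(\pi,u,g)$, $h$ and $V$ be deterministic and as in Lemma~\ref{lem:quadratic}. With probability at least $1-\beta/4$,
\[
\min_sg_\delta^{\widehat\pi}(s)\ge\widehat g\ge g-C\min\{1,\ \eta\sqrt V+\eta\omega h\}.
\]
\end{proposition}

\begin{proof}
Let $M$ be the least power of two that is at least $\max\{3K^2C_1h,\sqrt V/\omega\}$. Then
\[
\eta\omega M\le C(\eta\sqrt V+\eta\omega h),\qquad\lambda_M\le\lambda_MV\le\eta\sqrt V.
\]
Put $\tau=6K^2C_1\lambda_M$. Since $\lambda_M\le1/(2M)$, we have $\tau\le1/h$. Let $w$ be given by Lemma~\ref{lem:quadratic}, so that $\Span(w)\le M$. Work on the event of Lemma~\ref{lem:event} for the pair $(w,M)$ if $M\le n$, and for the pair $(0,1)$ otherwise.

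The first inequality follows from Lemma~\ref{lem:sound} and nonnegativity of the rewards. For the second, note that $\widehat g\ge0\ge g-1$ by Lemma~\ref{lem:verify}. If $M>n$, then $\eta\omega M\ge n\eta^2\ge1$, and nothing more is needed. If $M\le n$, Lemma~\ref{lem:complete} with $g'=g-C_1\tau V$ gives $\widehat g\ge L_M\ge g-C(\eta\sqrt V+\eta\omega h)$.
\end{proof}

\section{Main Results}\label{app:main}

If $\eta>1$, then every $L_M$ is negative, $\widehat g=0$, and Theorems~\ref{thm:main} and~\ref{thm:general} are trivial. We assume $\eta\le1$ from now on, and we repeatedly use
\begin{equation}\label{eq:min}
\min\{1,\eta^2h\}\le\eta\sqrt h.
\end{equation}

\begin{lemma}\label{lem:fixed}
Let Assumption~\ref{as:bellman} hold, let $\kappa$ be deterministic and admissible, and put $\bar\kappa=\max\{\kappa,\sigma\}$. With probability at least $1-\beta/4$, \eqref{eq:main} holds with $V=\min\{H,H_0\}+\bar\kappa H^2$.
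\end{lemma}

\begin{proof}
Let $\pi^*$ attain the maximum in \eqref{eq:bellman}, so that $(\pi^*,u_\delta^*,g_\delta^*)$ is a subsolution. We apply Proposition~\ref{prop:master} in one of three ways.

\emph{Case 1: $H\le H_0$.} Use this subsolution with $h=H$ and choice (i) of Lemma~\ref{lem:quadratic}. The error is at most $C\min\{1,\eta\sqrt{H+\bar\kappa H^2}+\eta^2H\}$, and \eqref{eq:min} applies.

\emph{Case 2: $H_0<H$ and $\bar\kappa\ge\eta^2$.} Use the same subsolution with choice (iii). Since $\omega\le2\sqrt{\bar\kappa}$, the error is at most $C\eta\sqrt{H_0+\bar\kappa H^2}$.

\emph{Case 3: $H_0<H$ and $\bar\kappa<\eta^2$.} Use the subsolution of Lemma~\ref{lem:nominal} with $h=2H_0$ and choice (i). Here $\sqrt\sigma\le\eta$ and $\omega\le2\eta$. Hence $g_1\ge g_\delta^*-C\eta\sqrt{H_0}$ and $\widehat g\ge g_1-C\min\{1,\eta\sqrt{H_0}+\eta^2H_0\}$. By \eqref{eq:min}, the error is at most $C\eta\sqrt{H_0}$.
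\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{as:radius} gives $\kappa_\delta\le2\sigma$, so $\sigma$ is admissible. For distances the default is $\kappa=\sigma$, and Lemma~\ref{lem:fixed} proves the theorem.

Let $D$ be a divergence. We claim that, with probability at least $1-\beta/4$, the default $\kappa$ is admissible, and it is at most $64\eta^2$ if $b\le\pw/(4k)$.

If $\pw<256\eta^2$, then $\kappa_\delta=b\le512\eta^2$, so both $0$ and $\sigma$ are admissible. In this case $b\le\pw/(4k)$ implies $\sigma\le64\eta^2$.

If $\pw\ge256\eta^2$, then \eqref{eq:ratio} holds for all rows with probability at least $1-2|\cS|^2|\cA|e^{-n\eta^2}\ge1-\beta/4$. On that event $\frac34\pw\le\hp_\wedge\le\frac43\pw$. The algorithm then selects $0$ whenever $b\le\pw/(4k)$. It selects $0$ only if $b\le4\pw/(9k)$, and then $0$ is admissible. This proves the claim.

Apply Lemma~\ref{lem:fixed} to each admissible value in the deterministic set $\{0,\sigma\}$. On the event of the claim, the default run coincides with one of these runs. A union bound gives \eqref{eq:main}.

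Finally, let $b\le\pw/(4k)$. If $V\le H$, there is nothing more to prove. Otherwise, use Proposition~\ref{prop:master} in place of Lemma~\ref{lem:fixed} in the preceding paragraph, with $(\pi^*,u_\delta^*,g_\delta^*)$, $h=H$ and choice (ii). The selected run has $\omega\le9\eta$. By \eqref{eq:min}, its error is at most $C\min\{1,\eta\sqrt H+\eta^2H\}\le C\eta\sqrt H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Any $\kappa\ge\kappa_\delta$ is admissible and at least $\sigma$. Part (a) follows from Proposition~\ref{prop:master} with choice (i), together with \eqref{eq:min}. Part (b) is Lemma~\ref{lem:fixed}.
\end{proof}

\section{Lower Bound}\label{app:lower}

We use the MDPs of Definition~\ref{def:hard}, which are weakly communicating. The first lemma chooses the nominal entry probability $x$.

\begin{lemma}\label{lem:entry}
Let $c_0$ be small enough, $b\le c_0$ and $h\ge1/c_0$. There is a differentiable function $x(\alpha)$ on $[\frac1{2h},\frac3{2h}]$ such that, when $x=x(\alpha)$, the least probability of leaving state $0$ under $a_1$ within budget $b$ equals $\alpha$. It satisfies
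\[
\max\{\alpha,b/2\}\le x(\alpha)\le\tfrac12,\qquad0<x'(\alpha)\le C\Lambda.
\]
\end{lemma}

\begin{proof}
For distances, take $x(\alpha)=\alpha+b$. Moving mass $b$ from state $1$ to state $0$ costs $b$, and no larger mass can be moved.

For divergences and $0\le\alpha<x<1$, put $t_0=\alpha/x<1<t_1=(1-\alpha)/(1-x)$ and
\[
d(\alpha,x)=xf_k(t_0)+(1-x)f_k(t_1).
\]
Since $f_k''(t)=t^{k-2}$, for $\alpha>0$ we have
\[
\partial_\alpha d=-\int_{t_0}^{t_1}t^{k-2}\,dt<0,\qquad\partial_xd=\int_{t_0}^{t_1}t^{k-1}\,dt>0.
\]
Lemma~\ref{lem:compare}(c) gives $kd(\alpha,x)\ge(\sqrt x-\sqrt\alpha)^2$, so $d(\alpha,1/2)>b$ for small $c_0$. Hence there is a unique $x=x(\alpha)\in(\alpha,1/2)$ with $d(\alpha,x)=b$. It is differentiable in $\alpha$, and $x\le2\alpha+2kb$. Because $d$ decreases in its first argument, $\alpha$ is the least feasible entry probability.

Convexity gives $f_k(t)\le(1-t)/k$ on $[0,1]$, and $f_k(t)\le C(t-1)^2$ on $[1,2]$. Therefore
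\begin{equation}\label{eq:bx}
b\le(x-\alpha)/k+Cx^2.
\end{equation}
For small $c_0$ this gives $b\le2x$.

Finally, put $\xi=t_0/t_1<1$. Implicit differentiation and a rescaling of $t$ give
\[
x'(\alpha)=\frac1{t_1}\,\frac{\int_\xi^1t^{k-2}\,dt}{\int_\xi^1t^{k-1}\,dt}.
\]
For $k>1$ this is at most $\frac k{k-1}\cdot\frac{1-\xi^{k-1}}{1-\xi^k}\le\frac k{k-1}$. For $k=1$ it is at most $\frac{\log(1/\xi)}{1-\xi}\le1+\log(1/\xi)$, and $1/\xi\le2x/\alpha\le4+8bh$.
\end{proof}

The divergence instances have $\pw=x(\alpha)\ge\max\{b/2,1/(2h)\}$. So Assumption~\ref{as:radius} holds, and $bh\le1/(8k)$ implies $b\le\pw/(4k)$. For KL, $b<d(0,x)=\log(1/(1-x))$, which is \eqref{eq:lu}. For $k>1$ and $b^2h\le c_0$, the bound $x\le2\alpha+2kb$ makes the last term of \eqref{eq:bx} smaller than $\alpha/k$ when $c_0$ is small, which again gives \eqref{eq:lu}. This proves the remark after Theorem~\ref{thm:lower}.

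\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the Bellman solution.}
Take $x=x(\alpha)$, and put $m=\alpha h$ and $g=\max\{1/2,m/(1+m)\}$. Set $u(0)=0$. For divergences set $u(i)=i(1-g)$, and for distances set $u(1)=u(2)=h(1-g)$. Any additional state receives the value $u(1)$. Then $\Span(u)\le h$. We check that $(u,g)$ solves \eqref{eq:bellman}.

At state $0$, the safe actions already lead to the minimizer of $u$. The adversary therefore does best by spending $b$ on $a_1$, so $\cT^*(u)(0)=\max\{1/2,m(1-g)\}=g$.

For divergences, the rows at all other states are point masses and cannot be perturbed. The equation at state $i\ge1$ reads $1+u(i-1)=u(i)+g$, which holds.

For distances, consider a state $i\ne0$. A budget $t_a$ raises the probability of moving to $0$ under action $a$ by at most $t_a/\varrho$. Against the uniform action distribution, the return probability is thus at most $1/h$, under either rectangularity. Against any action distribution, the adversary achieves exactly $1/h$ by spending $\bar\delta$ on every action. Hence $\cT^*(u)(i)=1+(1-1/h)h(1-g)=u(i)+g$.

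So Assumption~\ref{as:bellman} holds, $H\le h$, and $g_\delta^*=g$.

\emph{Step 2: the gain of a policy.}
Fix the feasible kernel used in Step~1. Under it, $a_1$ starts an excursion with probability $\alpha$, and excursions have mean length $h$. Let $\pi\in\Pi_{\mathrm{SR}}$ and $\phi=\pi(a_1|0)$. The renewal-reward theorem, applied to the visits to state $0$, gives
\[
g_\delta^\pi(0)\le J(\phi):=\frac{(1-\phi)/2+\phi m}{1+\phi m}=\frac12+\frac{\phi(m-1)}{2(1+\phi m)}.
\]

\emph{Step 3: two instances.}
Let $m_\pm=1\pm20\varepsilon\in[1/2,3/2]$ and $x_\pm=x(m_\pm/h)$. In the instance $x_-$, the optimal gain is $1/2$, and any policy with $\phi\ge1/2$ loses at least $20\varepsilon/8>\varepsilon$. In the instance $x_+$, the optimal gain is $J(1)$, and any policy with $\phi<1/2$ loses at least
\[
J(1)-J(1/2)=\frac{20\varepsilon}{2(1+m_+)(2+m_+)}\ge\frac{20\varepsilon}{17.5}>\varepsilon.
\]
The two optimal gains differ by $20\varepsilon/(2(1+m_+))\ge4\varepsilon$. A successful algorithm for either task therefore yields a test between the two instances with both error probabilities at most $\beta$.

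The instances differ in a single Bernoulli row. The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the two laws of the data. Hence $n\,\mathrm{kl}(x_+,x_-)\ge\log(1/(4\beta))$, where $\mathrm{kl}$ is the Bernoulli KL divergence. By Lemma~\ref{lem:entry}, $x_+-x_-\le C\Lambda\varepsilon/h$ and $(b+1/h)/4\le x_-\le1/2$. Thus
\[
\mathrm{kl}(x_+,x_-)\le\frac{(x_+-x_-)^2}{x_-(1-x_-)}\le\frac{C\Lambda^2\varepsilon^2}{h+bh^2},
\]
and the theorem follows.
\end{proof}

\end{document}
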